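# NEAR-OPTIMAL SAMPLE COMPLEXITY FOR STATIONARY POINTS OF NONCONVEX GROUP DRO VIA CASCADED HOLDOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group Distributionally Robust Optimization (Group DRO) must make a weighted gradient small while keeping its weights on the groups that are actually worst. For nonconvex models, the best known sample bounds that are independent of the number of parameters are $O(\epsilon^{-5})$ for smooth losses and $\tilde O(\epsilon^{-6})$ for weakly convex losses. SGD on a single group uses $O(\epsilon^{-4})$. We close this gap. For Lipschitz losses with bounded noise, weakly convex risks and a bounded initial gap, $\tilde O(\epsilon^{-4})$ examples per group suffice to find an $\epsilon$-stationary point of the population worst-group risk in polynomial time. This holds for any number $N$ of disjoint groups and any model dimension, and it is optimal up to logarithms for every $N\ge2$. Overlapping groups add a term $\tilde O(N\epsilon^{-3})$. The upper bound extends to every convex penalty on the group weights, and it has an analogue without weak convexity under a Goldstein-type criterion. The main tool is a holdout that answers $Q$ adaptively chosen bounded mean queries to accuracy $\alpha$ from $\tilde O(\alpha^{-2}+Q\alpha^{-1})$ examples.

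## 1 INTRODUCTION

Group DRO (Sagawa et al., 2020) trains a model against the worst of several subpopulations. Data are its main constraint, because the smallest group limits what can be learned. Dimension-wise DRO (Anonymous, 2026) eases this constraint by replacing the Cartesian product of several attributes with their overlapping marginal groups.

That paper asks for two guarantees. The weighted objective should bound the worst population risk up to a statistical error of order $n_{\min}^{-1/2}$, where $n_{\min}$ is the smallest group size, with no model-complexity term. The squared weighted gradient should also decay at the rate of SGD. Its argument for the first guarantee applies Hoeffding's inequality at the trained parameters, which depend on the data. This leaves a basic question open: can *any* learner achieve both?

Together, the two guarantees amount to $\epsilon$-stationarity of the worst-group risk from about $\epsilon^{-4}$ examples per group. Earlier work falls into two categories, and neither gives this.

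"Complexity-dependent" results rely on convexity or pay for the size of the model class (Haghtalab et al., 2022; Zhang et al., 2024). "Dimension-free" results for nonconvex models draw fresh examples as they optimize. For smooth losses, variance-reduced prox-linear methods use $O(\epsilon^{-5})$ examples (Tran-Dinh et al., 2020; Zhang & Xiao, 2022). For weakly convex losses the bound is $\tilde O(\epsilon^{-6})$ (Rafique et al., 2022; Hu et al., 2023), or $\tilde O(\epsilon^{-5})$ for a smoothed objective (Chen et al., 2025). For general nonconvex-concave problems, zero-respecting methods need $\Omega(\epsilon^{-6})$ oracle calls (Song & Xu, 2026).

The expensive part is measuring the risks. A descent method takes about $\epsilon^{-2}$ steps, and at each step it must know the group risks to accuracy $\epsilon^2$. A single such measurement already costs $\epsilon^{-4}$ examples. The examples must therefore be reused, although the model has been chosen using them. The standard bound for $Q$ adaptive queries at accuracy $\alpha$ is $\tilde O(\sqrt Q/\alpha^2)$ (Bassily et al., 2016), which loses a polynomial factor.

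We remove this loss with three components. **First**, we arrange logarithmically many holdout sets in a cascade. Each set is reweighted whenever it disagrees with the next, and the number of corrections halves at each level. **Second**, we use cascades to follow the risks along the training path at dyadic scales. **Third**, between measurements we run a short stochastic descent with Hedge-style weights. Our contributions are as follows.

- We determine, up to logarithms, the dimension-free sample complexity of worst-group stationarity under Assumptions 2.1–2.3. It is $\tilde\Theta(\epsilon^{-4})$ per group for any number $N\ge2$ of disjoint groups, and for $2\le N\le1/\epsilon$ groups with arbitrary overlap.
- Without weak convexity, we find Goldstein-type $(\delta,\epsilon)$-certificates from $\tilde O(\delta^{-2}\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$ examples per disjoint group. This is optimal up to logarithms when $\delta\le\epsilon$.
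- We show that $1/\alpha$ adaptive bounded mean queries at accuracy $\alpha$ need no more data than one query, up to logarithms. We are not aware of an earlier bound of this kind on unrestricted domains.

The near-optimality claims concern the number of examples. For disjoint groups and weakly convex risks, our method makes $\tilde O(\epsilon^{-5})$ loss evaluations per group on those examples.

## 2 PRELIMINARIES

### 2.1 GROUP DISTRIBUTIONALLY ROBUST OPTIMIZATION

Group $g\in[N]$ has a distribution $P_g$ on $\mathcal Z_g$ and risk $L_g(\theta)=\mathbb E_{P_g}\ell(\theta;z)$, where $\theta\in\mathbb R^d$. Write $L=(L_g)_{g\in[N]}$. Given a known closed proper convex penalty $c$ on the simplex $\Delta_N$, define

$$h(v)=\max_{\pi\in\Delta_N}\{\langle\pi,v\rangle-c(\pi)\},\qquad F(\theta,\pi)=\langle\pi,L(\theta)\rangle-c(\pi),\qquad \Phi(\theta)=h(L(\theta)).$$

The choice $c=0$ gives the worst-group risk. By conjugate duality, every finite convex monotone $h$ with $h(v+t\mathbf 1)=h(v)+t$ has this form. This covers CVaR, KL-regularized risks, and maxima or convex combinations of dimension-wise risks. Every such $h$ is 1-Lipschitz in $\ell_\infty$.

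**Assumption 2.1 (Lipschitz loss).** There is a measurable gradient map with $\|\nabla\ell(\theta;z)\|\le1$ and

$$\ell(y;z)-\ell(x;z)=\int_0^1\langle\nabla\ell(x+t(y-x);z),\,y-x\rangle\,dt\quad\text{for all }x,y,z.$$

We write $\nabla L_g=\mathbb E_{P_g}\nabla\ell$.

**Assumption 2.2 (Bounded noise and gap).** For all $g$, $\theta$ and $z,z'\in\mathcal Z_g$, we have $|\ell(\theta;z)-\ell(\theta;z')|\le1$. The initial point satisfies $\Phi(\theta_0)-\inf\Phi\le1$.

**Assumption 2.3 (Weak convexity).** For all $g,x,y$,

$$L_g(y)\ge L_g(x)+\langle\nabla L_g(x),y-x\rangle-\tfrac12\|y-x\|^2.$$

Bounded, Lipschitz, smooth losses satisfy all three assumptions after rescaling. The integral identity also holds for subgradients of weakly convex losses, and for backpropagation through ReLU networks (Bolte & Pauwels, 2021).

**Data.** A *record* is a tuple $(z_1,\dots,z_N)$ with $z_g\sim P_g$. The learner receives i.i.d. records, so $n$ records give $n$ examples per group. Set $\kappa=1$ if the coordinates of a record are independent, as for disjoint groups. Set $\kappa=N$ if they may be arbitrarily dependent, as for overlapping groups.

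Throughout, $\beta\in(0,1/2)$ is a failure probability and $C$ is a sufficiently large absolute constant. The notation $\tilde O$ hides polylogarithmic factors, none of which involves $d$.

### 2.2 STATIONARITY

A pair $(\theta,\pi)$ is an **$\epsilon$-certificate** if

$$F(y,\pi)\ge\Phi(\theta)-\epsilon^2-\|y-\theta\|^2\qquad\text{for all }y\in\mathbb R^d.\tag{1}$$

This one inequality implies the usual criteria.

1. Taking $y=\theta$ gives $\Phi(\theta)\le F(\theta,\pi)+\epsilon^2$.
2. If the risks are 1-smooth, taking $y=\theta-\nabla_\theta F(\theta,\pi)/3$ gives $\|\nabla_\theta F(\theta,\pi)\|^2\le6\epsilon^2$.
3. Under Assumption 2.3, the function $\Phi(y)+\|y-\theta\|^2$ is 1-strongly convex, so its minimizer is within $\sqrt2\epsilon$ of $\theta$. The corresponding Moreau envelope of $\Phi$ therefore has gradient norm at most $3\epsilon$ at $\theta$.

For a single group, SGD meets the third criterion with $O(\epsilon^{-4})$ examples (Davis & Drusvyatskiy, 2019).

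Without weak convexity we use a different notion. A **$(\delta,\epsilon)$-certificate at $\theta$** is a finite list $(w_t,\pi_t)_{t\le T}$ such that, for every $t$,

$$\|w_t-\theta\|\le\delta,\qquad \Phi(w_t)\le F(w_t,\pi_t)+\delta\epsilon,\qquad\text{and}\qquad\Big\|\frac1T\sum_{s=1}^T\nabla_\theta F(w_s,\pi_s)\Big\|\le\epsilon.\tag{2}$$

For one group, this is the Goldstein-type criterion of Cutkosky et al. (2023). For several groups, the weights need only be worst-case up to $\delta\epsilon$, the decrease produced by slope $\epsilon$ over distance $\delta$.

## 3 METHOD

### 3.1 CASCADED HOLDOUT

Let $P$ be an unknown distribution. An *analyst* asks up to $Q$ queries $q:\mathcal Z\to[-1,1]$ and wants their means $Pq$. Each query may depend on earlier answers and on randomness that is independent of the holdout.

We split the holdout into independent samples $S_1,\dots,S_M$ of equal size, with empirical means $\hat{\mathbb E}_1,\dots,\hat{\mathbb E}_M$. Each level $i<M$ keeps a correction function $D_i:\mathcal Z\to\mathbb R$. The current corrections define the weights

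$$W_M=1,\qquad W_i=W_{i+1}(1+\eta D_i).\tag{3}$$

Level $i$ estimates $Pq$ by $\hat{\mathbb E}_i[W_iq]$.

**Algorithm 1: Cascaded holdout**

**Input:** accuracy $\alpha\le1/4$. Set $M=\lceil\log_2(1/\alpha)\rceil$, $\eta=\alpha/(4M)$, $m_i=2^{M-1-i}$ and $D_i=0$.

On receiving a query $q$:

1. For $i=M-1,\dots,1$, set $\psi=W_{i+1}q$. While the discrepancy
$$e=\hat{\mathbb E}_{i+1}[\psi]-\hat{\mathbb E}_i[(1+\eta D_i)\psi]$$
satisfies $|e|>3\eta$, update $D_i\leftarrow D_i+\operatorname{sign}(e)\,\psi$. **Abort** as soon as level $i$ has made $m_i$ updates in total.
2. Return $\hat{\mathbb E}_1[W_1q]$, rounded to the nearest multiple of $\alpha/2$.

The functions $D_i$ need only be stored on the holdout points.

The analyst may overfit $S_1$. However, it learns about $S_2$ only through the updates, and these are few because each one removes part of the overfitting. The same reasoning applies at every level, until no information about $S_M$ is released. Each level inherits the weights of the level above through (3). This lets all levels use the same threshold, so their errors only add.

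Several ingredients have precedents. Description-length arguments and checks against a second sample appear in Dwork et al. (2015) and Blum & Hardt (2015). Updating a synthetic distribution on its mistakes is the idea of Hardt & Rothblum (2010). Our count of updates adapts the perceptron argument. The new step is to reweight the holdout itself and to repeat the resulting compression across levels.

### 3.2 TRACKING AND ADAPTIVE AGGREGATION

Fix a radius $\delta\le1$ and a tolerance $\epsilon\le1/4$. Set

$$\alpha=\delta\epsilon,\qquad R=\lfloor1/\alpha\rfloor+1,\qquad J=\lceil\log_2(1/\delta)\rceil.$$

Training visits centers $\theta_0,\theta_1,\dots$ with $\|\theta_r-\theta_{r-1}\|\le\delta$.

**Risk tracker.** We use a binary counter, as in Chan et al. (2011). Each scale $j=0,\dots,J$ has its own records and runs Algorithm 1 at accuracy $\alpha_j=\epsilon2^{-j}/(J+1)$. If $\kappa=1$, each group has a separate cascade at each scale. If $\kappa=N$, one cascade over whole records serves all groups at that scale. We also draw one reference record $z^0$.

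The estimate $\hat L_{r,g}$ of $L_g(\theta_r)$ is computed as follows.

- If $2^J$ divides $r$, submit $[\ell(\theta_r;z_g)-\ell(\theta_r;z_g^0)]/(2^J\delta)$ at scale $J$. Given the answer $a$, set $\hat L_{r,g}=\ell(\theta_r;z_g^0)+2^J\delta a$.
- Otherwise, let $2^j$ be the largest power of two dividing $r$, and let $r'=r-2^j$. Submit $[\ell(\theta_r;z_g)-\ell(\theta_{r'};z_g)]/(2^j\delta)$ at scale $j$. Given the answer $a$, set $\hat L_{r,g}=\hat L_{r',g}+2^j\delta a$.

**Group weights.** Let $H$ be Shannon entropy and let $\mu=\alpha/\log(2N)$. Define

$$h_\mu(v)=\max_{\pi\in\Delta_N}\{\langle\pi,v\rangle-c(\pi)+\mu H(\pi)\},$$

and let $\pi_\mu(v)$ be the maximizer. For $c=0$, this is the softmax of $v/\mu$.

**Algorithm 2: Group DRO with cascaded holdouts**

**Input:** $\theta_0$, $\delta$, $\epsilon$ and a switch $\lambda\in\{0,1\}$. Set $T=\lceil C\epsilon^{-2}\log(NR/\beta)\rceil$.

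For $r=0,\dots,R-1$:

1. Obtain $v_0=\hat L_r$ from the tracker. Set $x_0=\theta_r$ and $u_1=0$.
2. For $t=1,\dots,T$:
   - Set $\pi_t=\pi_\mu(v_{t-1})$, $s_t=[u_t-\lambda(x_{t-1}-\theta_r)]/T$ and $x_t=x_{t-1}+s_t$.
   - Draw $w_t$ uniformly from the segment $[x_{t-1},x_t]$.
   - Using a fresh record, compute $\gamma_{t,g}=\nabla\ell(w_t;z_g)$ and $\gamma_t=\sum_g\pi_{t,g}\gamma_{t,g}$.
   - Set $v_{t,g}=v_{t-1,g}+\langle\gamma_{t,g},s_t\rangle$ for each $g$.
   - Let $u_{t+1}$ be the projection of $u_t-\delta\gamma_t/\sqrt T$ onto $\{u:\|u\|\le\delta\}$.
3. If some $t$ has $h(v_t)\le h(v_0)-4\alpha$, set $\theta_{r+1}=x_t$. Otherwise **return** $\theta_r$, $\hat L_r$, the list $(w_t,\pi_t)_{t\le T}$, and $\bar\pi=\frac1T\sum_t\pi_t$.

With $\lambda=0$, the parameter update is the online-to-nonconvex conversion of Cutkosky et al. (2023). With $\lambda=1$, it is an averaging step in the manner of Cutkosky (2019).

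### 3.3 THEORETICAL GUARANTEES

**How much data does adaptive measurement need?**

**Theorem 3.1 (Cascaded holdout).** *Let $\alpha\le1/4$. With*

$$O\Big(\big(\alpha^{-2}+Q\alpha^{-1}\big)\log^4\frac{Q}{\alpha\beta}\Big)$$

*i.i.d. examples, the following holds for every distribution and every analyst. With probability at least $1-\beta$, Algorithm 1 does not abort and answers all $Q$ queries to within $\alpha$.*

This is consistent with known lower bounds. At constant accuracy, the bound exceeds the $\Omega(\sqrt Q)$ barrier of Steinke & Ullman (2015). Bounds that also require accuracy on the sample, such as that of Lyu & Talwar (2025), do not apply, because our answers need not be close to the sample mean.

**Can worst-group training match the sample complexity of SGD?**

**Theorem 3.2 (Weakly convex risks).** *Suppose Assumptions 2.1–2.3 hold and $\epsilon\le1$. Run Algorithm 2 with $\lambda=1$ and with radius and tolerance both equal to $\epsilon/16$. It uses*

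$$\tilde O\big(\epsilon^{-4}+\kappa\epsilon^{-3}\big)$$

*records. With probability at least $1-\beta$, it returns an $\epsilon$-certificate $(\theta,\bar\pi)$ with $\Phi(\theta)\le\Phi(\theta_0)$, together with estimates satisfying $\|\hat L-L(\theta)\|_\infty\le\epsilon^2$.*

*Per group, it evaluates $\tilde O(\epsilon^{-4})$ gradients and $\tilde O(\kappa\epsilon^{-5})$ losses. It runs in polynomial time given routines for $\ell$, $\nabla\ell$, $h$ and $\pi_\mu$.*

**Theorem 3.3 (Lipschitz risks).** *Suppose Assumptions 2.1 and 2.2 hold and $\delta,\epsilon\le1$. Run Algorithm 2 with $\lambda=0$, radius $\delta$ and tolerance $\epsilon/10$. It uses*

$$\tilde O\big(\delta^{-2}\epsilon^{-2}+\delta^{-1}\epsilon^{-3}+\kappa\delta^{-1}\epsilon^{-2}\big)$$

*records. With probability at least $1-\beta$, it returns a $(\delta,\epsilon)$-certificate at a point $\theta$ with $\Phi(\theta)\le\Phi(\theta_0)$.*

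**Can any learner use less?** A standard testing argument shows that the cost of a single accurate measurement is unavoidable.

**Theorem 3.4 (Lower bound).** *Let $c=0$, $N\ge2$, $\epsilon\le1/120$ and $\delta\le1$. Consider a learner with unlimited computation that draws independent examples from adaptively chosen groups. Suppose that, on every instance satisfying Assumptions 2.1–2.3, it finds a $(\delta,\epsilon)$-certificate with probability at least $2/3$. Then it needs $\Omega(N\delta^{-2}\epsilon^{-2})$ examples in total. For an $\epsilon$-certificate it needs $\Omega(N\epsilon^{-4})$.*

All four theorems are proved in Appendix A.

## 4 APPLICATIONS

### 4.1 DIMENSION-WISE DRO

Consider one population with $K$ grouping dimensions, where dimension $k$ has $G_k$ groups. There are $N=\sum_kG_k$ overlapping groups. Suppose each has probability at least $p$.

**Corollary 4.1.** *For a 1-Lipschitz, 1-smooth loss with values in $[0,1]$ and $\epsilon\le1$, a total of $\tilde O((\epsilon^{-4}+N\epsilon^{-3})/p)$ i.i.d. examples suffices to find $\theta$, weights $\pi\in\Delta_N$ and estimates $\hat L$ such that, with probability at least $1-\beta$,*

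$$\max_gL_g(\theta)\le\sum_g\pi_g\hat L_g+2\epsilon^2,\qquad\Big\|\sum_g\pi_g\nabla L_g(\theta)\Big\|^2\le6\epsilon^2.$$

*For disjoint groups of probability at least $p$, such as Cartesian cells, $\tilde O(\epsilon^{-4}/p)$ examples suffice.*

*Proof.* Form a record by reading examples until every group has appeared, and let $z_g$ be the first example in group $g$. Successive records are i.i.d. with the correct marginals. For disjoint groups, their coordinates are independent. With probability at least $1-\beta/2$, each of $n$ records uses at most $\lceil\log(2Nn/\beta)/p\rceil$ examples. Now apply Theorem 3.2 with $c=0$ and failure probability $\beta/2$, followed by the first two consequences of (1). □

Let $n_{\min}$ be $p$ times the sample size. Once $n_{\min}\ge N^4$, both error terms are $\tilde O(n_{\min}^{-1/2})$. The two guarantees sought in Anonymous (2026) can therefore be attained together, by a different algorithm and with the tracker's estimates in place of training losses.

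### 4.2 LEADERBOARDS

A leaderboard receives $Q$ models with losses in $[0,1]$. Each model is chosen after seeing the earlier reports. After each submission, the board must report the smallest population risk so far. From $n$ examples, Blum & Hardt (2015) obtain error $\tilde O(n^{-1/3})$ and Hardt (2017) obtains $\tilde O(n^{-2/5})$. Even a single submission forces error $\Omega(n^{-1/2})$. The cascade attains this rate up to logarithms.

**Corollary 4.2.** *For $\alpha\le1/4$, there is a leaderboard that uses $O(\alpha^{-2}\log^4(Q/(\alpha\beta)))$ examples and has error at most $2\alpha$ at all times, with probability at least $1-\beta$.*

The proof is at the end of Appendix A.1.

## 5 CONCLUSION

Under Assumptions 2.1–2.3, finding a worst-group stationary model for disjoint groups takes, up to logarithms, as much data as measuring the risks of one fixed model to accuracy $\epsilon^2$. The number of parameters does not enter. The guarantee concerns stationarity and does not imply global optimality. We do not know whether more than $\tilde O(\epsilon^{-4})$ records are needed when far more than $1/\epsilon$ groups overlap, or whether Theorem 3.3 is tight for $\delta>\epsilon$. We have not evaluated the method empirically.

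## A THEORETICAL ANALYSIS

Section A.1 analyzes the cascade, Section A.2 the tracker, and Section A.3 the optimization. Section A.4 proves the lower bound.

### A.1 ACCURACY OF THE CASCADED HOLDOUT

**Lemma A.1 (Two-sample inequality).** *Let $\hat{\mathbb E}$ and $\hat{\mathbb E}'$ be the empirical means of two independent i.i.d. samples of size $n$ from $P$. For a fixed function $D$ with $\eta\|D\|_\infty\le1$ and any $x>0$,*

$$\Pr\Big[\hat{\mathbb E}'D-\hat{\mathbb E}D-\tfrac\eta2\hat{\mathbb E}D^2\ge x\Big]\le e^{-n\eta x/8}.$$

*Proof.* For independent $z,z'\sim P$, let $X=D(z')-D(z)-\frac\eta2D(z)^2$. Then $\mathbb EX=-\frac\eta2PD^2$. The triangle inequality in $L^2$ gives

$$\mathbb EX^2\le(\sqrt2+\tfrac12)^2PD^2\le4PD^2.$$

Also $|\eta X/8|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$,

$$\mathbb Ee^{\eta X/8}\le1-\tfrac{\eta^2}{16}PD^2+\tfrac{\eta^2}{16}PD^2=1.$$

Multiply over $n$ independent pairs and apply Markov's inequality. □

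*Proof of Theorem 3.1.* Give each of the $M\ge2$ samples the size

$$n=\Big\lceil C\eta^{-2}(1+\alpha Q)\log\frac Q{\alpha\beta}\Big\rceil.$$

The total $Mn$ is within the stated bound. Condition on the analyst's randomness. We proceed in five steps.

**Step 1: The weights stay bounded.** The total number of updates is at most $\sum_im_i<2^{M-1}$. If every update so far used a function with $|\psi|\le2$, then $\sum_i\|D_i\|_\infty\le2^M$. Since $\eta2^M\le1/4$, this gives $|W_i|\le e^{1/4}\le2$ for every $i$, so the next update also has $|\psi|\le2$. By induction,

$$|W_i|\le2,\qquad|\psi|\le2,\qquad\eta\|D_i\|_\infty\le1$$

throughout the run. In particular, each answer takes one of at most $9/\alpha$ values.

**Step 2: An abort produces a large deviation.** Suppose level $i$ aborts. Write its updates as $D^{(a)}=D^{(a-1)}+\sigma_a\psi_a$ for $a=1,\dots,m_i$, with signs $\sigma_a$ and $D^{(0)}=0$. The update rule says that

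$$\sigma_a(\hat{\mathbb E}_{i+1}-\hat{\mathbb E}_i)\psi_a-\eta\,\hat{\mathbb E}_i[\sigma_a\psi_aD^{(a-1)}]>3\eta.$$

Substitute the identity $2\sigma_a\psi_aD^{(a-1)}=(D^{(a)})^2-(D^{(a-1)})^2-\psi_a^2$ and sum over $a$. Using $\psi_a^2\le4$, the final function $D=D^{(m_i)}$ satisfies

$$\hat{\mathbb E}_{i+1}D-\hat{\mathbb E}_iD-\tfrac\eta2\hat{\mathbb E}_iD^2>\eta m_i.\tag{4}$$

**Step 3: This function has a short description.** Describe each update by its query number, level and sign. There are at most $2QM$ such triples.

First let $i\ge2$. Fix $S_1,\dots,S_{i-1}$, and suppose we are given the ordered list of updates at levels $j\ge i-1$, up to and including the aborting update. We can then replay the run.

- At levels $j\ge i-1$, apply the listed updates without performing any test. The function added by an update depends only on the current query and on earlier updates at higher levels.
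- At levels $j<i-1$, perform the tests. They use only $S_j$ and $S_{j+1}$, which are fixed.
- Compute each answer from $S_1$, and obtain the next query from the analyst.

The replay recovers $D$ without reading $S_i$ or $S_{i+1}$. The list has at most $\sum_{j\ge i-1}m_j\le4m_i$ entries. Hence $D$ belongs to a family $\mathcal D_i$, determined by $S_1,\dots,S_{i-1}$, with

$$\log|\mathcal D_i|\le4m_i\log(2QM+1).$$

For $i=1$, give the replay the list of all updates and also the answers released so far. It then reads no sample at all. Since $m_1\ge1/(4\alpha)$, the answers add at most

$$Q\log(9/\alpha)\le4m_1\alpha Q\log(9/\alpha)\tag{5}$$

to the bound on $\log|\mathcal D_1|$.

By Step 1, we may discard from every $\mathcal D_i$ the functions with $\eta\|D\|_\infty>1$.

**Step 4: Aborts are unlikely.** The family $\mathcal D_i$ is independent of $(S_i,S_{i+1})$. By (4), Lemma A.1 and a union bound, level $i$ aborts with probability at most

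$$\exp\Big(m_i\big[4\log(2QM+1)+4\alpha Q\log(9/\alpha)-n\eta^2/8\big]\Big)\le\frac\beta{2M}.$$

The probability of any abort is therefore at most $\beta/2$.

**Step 5: The answers are accurate.** Since $m_{M-1}=1$, a run that does not abort makes no update at level $M-1$. Its queries therefore coincide with those of the run that skips the test at level $M-1$.

That run never reads $S_M$. By Hoeffding's inequality, all its queries satisfy $|\hat{\mathbb E}_Mq-Pq|\le3\eta$, except with probability at most $2Qe^{-9n\eta^2/2}\le\beta/2$.

When an answer is returned, the estimates at adjacent levels differ by at most $3\eta$. Outside the two failure events, its error is thus at most

$$3\eta(M-1)+3\eta+\alpha/4=\alpha.\qquad\square$$

*Proof of Corollary 4.2.* Start the board at $1$. Submit each model's loss to Algorithm 1, and replace the displayed value by the answer only if the answer is lower by more than $\alpha$. If all answers are $\alpha$-accurate, the board is $2\alpha$-accurate.

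The board changes at most $4/\alpha$ times, so its history takes at most $(1+9Q/\alpha)^{4/\alpha}$ values. The submitter sees only this history. In Step 3 with $i=1$, we may therefore give the replay the history in place of the answers. This replaces (5) by $16m_1\log(1+9Q/\alpha)$, and the proof goes through without the factor $1+\alpha Q$ in $n$. □

### A.2 ACCURACY OF THE RISK TRACKER

Here and in Section A.3, $\delta$ and $\epsilon$ denote the inputs to Algorithm 2, and $\alpha=\delta\epsilon$.

**Lemma A.2 (Tracking).** *The tracker uses $\tilde O(\delta^{-2}\epsilon^{-2}+\kappa\delta^{-1}\epsilon^{-2})$ records and $\tilde O(\kappa\delta^{-2}\epsilon^{-3})$ loss evaluations per group. With probability at least $1-\beta/2$, no cascade aborts and $\|\hat L_r-L(\theta_r)\|_\infty\le\alpha$ in every round.*

*Proof.* **Step 1: The queries are bounded.** In Algorithm 2 we always have $\|x_t-\theta_r\|\le\delta$. For $\lambda=0$ this follows from the triangle inequality. For $\lambda=1$, the vector $x_t-\theta_r$ is a convex combination of $x_{t-1}-\theta_r$ and $u_t$. Consecutive centers are thus within distance $\delta$, and Assumptions 2.1 and 2.2 place every query in $[-1,1]$.

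**Step 2: The estimates are accurate.** Fix one cascade. Regard the rest of the algorithm, including all other cascades, as its analyst. All data and randomness used by this analyst are independent of the cascade's holdout. For $\kappa=1$, this uses the independence of the coordinates of a record.

Theorem 3.1 therefore applies to each cascade, and we take a union bound over the at most $N(J+1)$ cascades. Unrolling the recursion for $\hat L_{r,g}$ uses at most one answer from each scale. Its error is at most $\sum_j2^j\delta\alpha_j=\alpha$.

**Step 3: The cost.** We have $2^j\le2/\delta\le R$, so scale $j$ is used in at most $2R/2^j$ rounds. A cascade at this scale receives at most $2\kappa R/2^j$ queries. By Theorem 3.1, it needs

$$n_j=\tilde O\big(4^j\epsilon^{-2}+\kappa R\epsilon^{-1}\big)$$

records. Summing $n_j$ over $j$ gives the record bound. Summing $O(R2^{-j}n_j)$ gives the bound on evaluations per group. □

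### A.3 DESCENT AND CERTIFICATES

We use three standard facts.

- **Smoothing** (Nesterov, 2005). Since $-H$ is 1-strongly convex in $\ell_1$ on the simplex,
$$h\le h_\mu\le h+\alpha,\qquad h_\mu(v+y)\le h_\mu(v)+\langle\pi_\mu(v),y\rangle+\frac{\|y\|_\infty^2}{2\mu}.\tag{6}$$
- **Online gradient descent** (Zinkevich, 2003). Since $\|\gamma_t\|\le1$ and $u_1=0$, every $u$ with $\|u\|\le\delta$ satisfies
$$\sum_{t\le T}\langle\gamma_t,u_t-u\rangle\le\delta\sqrt T.\tag{7}$$
- **Martingale concentration** (Pinelis, 1994). Let $(Y_t)_{t\le T}$ be a martingale in a Hilbert space, with $Y_0=0$ and increments of norm at most $b$. Then
$$\Pr\big[\max_t\|Y_t\|\ge x\big]\le2e^{-x^2/(2Tb^2)}.$$

For a round with center $\theta$, write

$$G_t=\nabla_\theta F(w_t,\pi_t),\qquad\bar G=\frac1T\sum_tG_t,\qquad A=\frac1T\sum_t\langle G_t,w_t-\theta\rangle.$$

**Lemma A.3 (The final round).** *Under Assumptions 2.1 and 2.2, with probability at least $1-\beta$, Algorithm 2 returns a center $\theta$ with $\Phi(\theta)\le\Phi(\theta_0)$ and $\|\hat L-L(\theta)\|_\infty\le\alpha$. Moreover, in its final round,*

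$$\delta\|\bar G\|+\lambda A\le10\alpha,\tag{8}$$

$$F(w_t,\pi_t)\ge\max\{\Phi(w_t)-7\alpha,\ \Phi(\theta)-9\alpha\}\quad\text{for all }t.\tag{9}$$

*Proof.* **Step 1: Concentration.** We have $\|s_t\|\le2\delta/T\le\alpha$. Consider the three sequences

$$\langle\gamma_{t,g},s_t\rangle-[L_g(x_t)-L_g(x_{t-1})],\qquad\gamma_t-G_t,\qquad\langle\gamma_t-G_t,\,x_{t-1}-\theta\rangle.$$

Each is a martingale difference sequence. For the first, this follows from Assumption 2.1 and the uniform choice of $w_t$. Their norms are at most $4\delta/T$, $2$ and $2\delta$, respectively.

Apply martingale concentration, take a union bound over rounds and groups, and use Lemma A.2. With probability at least $1-\beta$, every round satisfies $\|v_0-L(\theta)\|_\infty\le\alpha$ and

$$\max_t\|v_t-L(x_t)\|_\infty\le2\alpha,\qquad\Big\|\frac1T\sum_t\gamma_t-\bar G\Big\|\le\epsilon,\qquad\Big|\frac1T\sum_t\langle\gamma_t,x_{t-1}-\theta\rangle-A\Big|\le2\alpha.\tag{10}$$

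The last bound also uses $\|w_t-x_{t-1}\|\le\alpha$. We work on this event from now on.

**Step 2: Termination.** If a round moves its center from $\theta$ to $x_t$, then

$$\Phi(x_t)\le h(v_t)+2\alpha\le h(v_0)-2\alpha\le\Phi(\theta)-\alpha.$$

By Assumption 2.2, this happens at most $\lfloor1/\alpha\rfloor=R-1$ times. Hence some round returns. In that round, $h(v_t)\ge h(v_0)-4\alpha$ for all $t$.

**Step 3: The gradient bound.** In the final round, sum (6) along $v_0,\dots,v_T$. Since $\|v_t-v_{t-1}\|_\infty\le2\delta/T$,

$$-5\alpha\le h_\mu(v_T)-h_\mu(v_0)\le\sum_t\langle\gamma_t,s_t\rangle+\frac{2\delta^2}{T\mu}\le\sum_t\langle\gamma_t,s_t\rangle+\alpha.$$

In (7), take $u$ of length $\delta$ pointing opposite to $\sum_t\gamma_t$. Together with (10), this gives

$$\frac1T\sum_t\langle\gamma_t,u_t\rangle\le-\delta\|\bar G\|+2\alpha.$$

The definition of $s_t$ and the last bound in (10) then give

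$$\sum_t\langle\gamma_t,s_t\rangle\le-\delta\|\bar G\|-\lambda A+4\alpha.$$

Combining this with the first display proves (8).

**Step 4: The weight bound.** By the definition of $\pi_t$,

$$\langle\pi_t,v_{t-1}\rangle-c(\pi_t)\ge h_\mu(v_{t-1})-\mu\log N\ge h(v_{t-1})-\alpha.$$

Since $\|v_{t-1}-L(w_t)\|_\infty\le3\alpha$, it follows that $F(w_t,\pi_t)\ge h(v_{t-1})-4\alpha$. Finally,

$$h(v_{t-1})\ge\Phi(w_t)-3\alpha\qquad\text{and}\qquad h(v_{t-1})\ge h(v_0)-4\alpha\ge\Phi(\theta)-5\alpha.$$

This proves (9). □

*Proof of Theorem 3.3.* For $\lambda=0$, inequality (8) gives $\|\bar G\|\le10\epsilon$, and (9) bounds each gap $\Phi(w_t)-F(w_t,\pi_t)$ by $7\delta\epsilon$. Every $w_t$ is within $\delta$ of $\theta$. The returned list is therefore a $(\delta,10\epsilon)$-certificate.

The inner loops use at most $RT=\tilde O(\delta^{-1}\epsilon^{-3})$ fresh records. Add the records of Lemma A.2 and replace $\epsilon$ by $\epsilon/10$. □

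*Proof of Theorem 3.2.* Here $\lambda=1$, $\delta=\epsilon$ and $\alpha=\epsilon^2$. Fix $y$ and let $\rho=\|y-\theta\|$. Concavity of $F$ in $\pi$ and Assumption 2.3 give

$$F(y,\bar\pi)\ge\frac1T\sum_t\Big[F(w_t,\pi_t)+\langle G_t,y-w_t\rangle-\tfrac12\|y-w_t\|^2\Big].$$

The inner products average to $\langle\bar G,y-\theta\rangle-A$. By (8) and (9),

$$F(y,\bar\pi)\ge\Phi(\theta)-19\epsilon^2+(\epsilon-\rho)\|\bar G\|-\tfrac12(\rho+\epsilon)^2.\tag{11}$$

At $y=\theta$ the left side is at most $\Phi(\theta)$, so $\|\bar G\|\le20\epsilon$. Substituting this into (11) gives, for every $y$,

$$F(y,\bar\pi)\ge\Phi(\theta)-\tfrac{39}2\epsilon^2-21\epsilon\rho-\tfrac12\rho^2\ge\Phi(\theta)-240\epsilon^2-\rho^2.$$

Thus $(\theta,\bar\pi)$ is a $16\epsilon$-certificate.

The inner loops use at most $RT=\tilde O(\epsilon^{-4})$ records, with one gradient per group for each record. Lemma A.2 gives the remaining counts. A cascade at scale $j$ makes $O(1/\alpha_j)$ updates, so the running time is polynomial. Replace $\epsilon$ by $\epsilon/16$. □

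### A.4 LOWER BOUND

*Proof of Theorem 3.4.* For the statement about $\epsilon$-certificates, set $\delta=\epsilon$.

**Step 1: The instances.** Let $d=1$, $\theta_0=0$ and $b=30\delta\epsilon\le1/4$. An example is a pair $z=(\sigma,\xi)$ with $\xi\in\{0,1\}$, and its loss is $3\epsilon\sigma\theta+\xi$. Group 1 has $\sigma=-1$, and all other groups have $\sigma=1$.

In instance $0$, the variable $\xi$ has mean $1/2$ in every group. In instance $j\in\{2,\dots,N\}$, its mean in group $j$ is raised to $1/2+b$. Assumptions 2.1–2.3 hold in each instance, and

$$\Phi(\theta)=\min\Phi+3\epsilon|\theta-\theta^*|,$$

where $\theta^*=0$ in instance $0$ and $\theta^*=-5\delta$ in the others.

**Step 2: A certificate locates $\theta^*$.** Suppose $|\theta-\theta^*|>2\delta$.

When $\delta=\epsilon$, a step of length $\epsilon$ toward $\theta^*$ lowers $\Phi$ by $3\epsilon^2$. This contradicts (1).

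For (2), all points $w_t$ lie on the same side of $\theta^*$, at distance more than $\delta$. The gradient condition forces some $\pi_t$ to put weight at least $1/3$ on groups whose slope is opposite to that of $\Phi$. Their risks at $w_t$ are more than $6\delta\epsilon$ below $\Phi(w_t)$. This contradicts the gap condition.

Either kind of certificate therefore distinguishes instance $0$ from every instance $j$.

**Step 3: Testing.** Suppose the learner draws at most $m$ examples. Under instance $0$, some group $j\ge2$ is sampled at most $m/(N-1)$ times in expectation. Each such draw contributes KL divergence

$$-\tfrac12\log(1-4b^2)\le3b^2.$$

By the chain rule, the divergence between the transcripts under instances $0$ and $j$ is at most $3b^2m/(N-1)$. Their total variation distance is at least $1/3$, so Pinsker's inequality gives

$$m\ge\frac{2(N-1)}{27b^2}=\Omega\big(N\delta^{-2}\epsilon^{-2}\big).\qquad\square$$
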